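# Why a Few Fourier Coefficients per Weight Determine a ReLU Implicit Neural Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

How many low-frequency Fourier coefficients are needed to recover exactly an image generated by a ReLU network with Fourier features and $W$ hidden neurons? Najaf and Ongie answered this for $W=1$ and left general width as a conjecture. We show that $\Theta(W)$ coefficients are necessary and sufficient for almost every teacher with active neurons, when the student has the teacher's width. If each neuron has a closed edge, about $3^d$ coefficients per weight suffice in dimension $d$. For students of unrestricted width, ordinary weight decay recovers a random teacher from $O(W\log W)$ coefficients, whatever its output weights. Neither guarantee can hold for all teachers, and the modified penalty used at width one can fail at width two for every number of coefficients. The proofs view the measurements as a canonical model space and control the rank of the associated disparity matrix.

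## 1 Introduction

An implicit neural representation stores an image as a network that maps coordinates to intensities, often through a layer of Fourier features (Tancik et al., 2020). In Fourier imaging, such a network is fitted to low frequencies and is expected to supply the missing high ones. Najaf and Ongie (2024) asked when this extrapolation is exact. They proved that a modified weight decay recovers a one-neuron teacher once the measured band is three times the feature band, and they left general width as a conjecture; see also their longer treatment (2025). In our wording, the question is whether a number of coefficients proportional to the number of weights suffices. Related work covers point sources (Candès and Fernandez-Granda, 2014), piecewise constant images (Ongie and Jacob, 2016), randomized measurements (Tang et al., 2013; Poon et al., 2023), and point samples of networks (Akiyama and Suzuki, 2021; Grohs and Trödler, 2026). We know of no earlier bound for this problem that is linear or nearly linear in the width.

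Our starting point is an idea of Jiang (2019). He represents a network by its truncated Fourier series, a *canonical space* in which learning is convex. He then relates this space to the weights through the rank of a Jacobian, the *disparity matrix*. In his setting the truncation is an approximation, and weights outnumber frequencies. We take more frequencies than weights and show that the truncation then loses nothing. Theorem 1 gives the linear bound for students of the teacher's width. Theorem 2 allows arbitrarily wide students at the price of one logarithm. Theorems 3–5 give the limits of recovery.

Several other ideas are borrowed. Comparing tangent spaces is standard in tensor identifiability (Chiantini and Ottaviani, 2012), and our degeneration argument is related to Draisma (2008). The annihilation of an edge by its defining polynomial is used by Ongie and Jacob (2016). Our dual certificate has the form studied by Duval and Peyré (2015), and its probabilistic analysis follows the pattern of Tropp (2008) and Tang et al. (2013). The new ingredients are the estimates on the spectra of curved ReLU edges that let these tools work at nearly optimal size.

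## 2 Problem Formulation

Fix $d\ge2$ and $B\ge1$, and let $\mathbb T=\mathbb R^d/\mathbb Z^d$. Let $P_L$ be the real trigonometric polynomials with frequencies $|k|_\infty\le L$, with $P_L=\{0\}$ for $L<0$. Unmarked norms and inner products of functions are those of $L^2(\mathbb T)$.

The Fourier features form an orthonormal basis of $P=P_B$. We therefore identify the weight vector of a neuron with a polynomial $w\in P$, which has $D=(2B+1)^d$ coefficients. Write $\sigma_w=\max(w,0)$. The teacher and the data are
$$f^*=\sum_{j=1}^W a_j\sigma_{w_j},\qquad \mathscr F_Kf^*=\big(\widehat{f^*}(k)\big)_{|k|_\infty\le K}.$$
The data consist of $N=(2K+1)^d$ real numbers. A student of width $m\ge W$ solves
$$\min_{b,v}\ \frac12\sum_{l=1}^m\big(b_l^2+\|v_l\|^2\big)\quad\text{subject to}\quad \mathscr F_K\Big(\sum_l b_l\sigma_{v_l}\Big)=\mathscr F_Kf^*. \tag{1}$$
The teacher is *recovered* if a minimizer exists and every minimizer computes $f^*$ on all of $\mathbb T$. The cost is at least $\sum_l|b_l|\|v_l\|$, with equality after rescaling each neuron (Neyshabur et al., 2015).

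### 2.1 Literal Model Space

Following Jiang, we call the space of weights the *literal* space. A neuron $w$ is *active* if it takes both signs. Its *edge* is $Z_w=\{w=0\}$. An active neuron is *regular* if:

- $\nabla w\ne0$ on $Z_w$;
- the polynomial $\tilde w(z)=(z_1\cdots z_d)^B\sum_k\hat w(k)z^k$ is irreducible over $\mathbb C$ and has degree $2B$ in each variable.

It has a *closed edge* if some component of $Z_w$ lifts to a compact hypersurface in $\mathbb R^d$, such as an oval in a planar image.

**Lemma 1.**

1. *The regular neurons form an open, semialgebraic, translation-invariant set that contains almost every active neuron.*
2. *If $w$ is regular and $p\in P_L$ vanishes on a subset of $Z_w$ of positive area, then $p\in wP_{L-B}$.*
3. *If $w$ is regular, then $\sum_{l:\,v_l\in\mathbb Rw}b_l\|v_l\|$ is determined by the function $\sum_lb_l\sigma_{v_l}$.*

**Proof:** (1) The first condition is open and semialgebraic. It holds almost everywhere by Sard's theorem, applied to the constant coefficient. The second condition says that the multihomogenization of $\tilde w$ is irreducible. Reducible forms make up an algebraic set, since they are a finite union of images of projective varieties under multiplication. This set omits $1+z_1^{2B}+\dots+z_d^{2B}$, so it meets the real form $P$ in a proper algebraic subset. Translation preserves both conditions.

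(2) By analyticity, $p$ vanishes on an open piece of $Z_w$. Write that piece as an analytic graph and complexify. The polynomial $(z_1\cdots z_d)^L\sum_k\hat p(k)z^k$ then vanishes on an open piece of the irreducible hypersurface $\{\tilde w=0\}$, so $\tilde w$ divides it. The quotient has degree at most $2L-2B$ in each variable.

(3) Given two representations, use (2) to pick $x\in Z_w$ at which no neuron outside $\mathbb Rw$ vanishes. The jump of the normal derivative at $x$ is the stated sum times $|\nabla w(x)|/\|w\|$. ∎

### 2.2 Canonical Model Space

Our canonical space is the $N$-dimensional range of $\mathscr F_K$. Absorb $|a_j|$ into $w_j$, so that the output weights are signs $s_j$. The map from literal to canonical space is then $\Psi_s(w_1,\dots,w_W)=\mathscr F_K\sum_js_j\sigma_{w_j}$.

Put $I_w=\mathbf 1_{\{w>0\}}$. A nonzero trigonometric polynomial vanishes only on a null set, so $\Psi_s$ is $C^1$ wherever all neurons are nonzero. Its derivative is the *disparity matrix*
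$$(u_1,\dots,u_W)\longmapsto\mathscr F_K\sum_js_ju_jI_{w_j}. \tag{2}$$

For regular $w$, let $\delta_w$ be the measure $dS/|\nabla w|$ on $Z_w$. The edge of a nearby neuron is a normal graph over $Z_w$, with height analytic in that neuron. Hence the Fourier coefficients of $\sigma_w$, $I_w$ and $\delta_w$ are analytic on the regular set.

For every $v\in P$, the Laplacian of $\sigma_v$ is a measure with
$$\|\Delta\sigma_v\|_{TV}\le C\|v\|. \tag{3}$$
Indeed, $\sigma_v+C\|v\||x|^2$ is a maximum of two convex functions. So $\Delta\sigma_v$ is bounded below by a multiple of $-\|v\|$, and it has total mass zero on $\mathbb T$.

## 3 Main Results

### 3.1 Learning at the Teacher's Width

We prove full rank for an enlargement of (2). For regular $w$, let
$$V_w=P_{3B}\,\delta_w+P_{2B}\,I_w .$$
Put $Y_0=\delta_w$, $Y_1=I_w$, $Y_2=wI_w$ and $Y_3=w^2I_w/2$, so that $\nabla Y_j=Y_{j-1}\nabla w$ for $j\ge1$. Let $U_j$ be the orthogonal complement of $wP_{(2-j)B}$ in $P_{(3-j)B}$.

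Since $w\delta_w=0$, every element of $V_w$ has the form $\sum_{j=0}^3p_jY_j$ with $p_j\in U_j$. The dimensions of the $U_j$ sum to
$$D'=(6B+1)^d.$$
In the next two lemmas we complexify these spaces. By Lemma 1, a nonzero element of $U_j$ is nonzero almost everywhere on $Z_w$.

Let $\theta(w)$ be the fraction of $[-1,1]^d$ covered by the lines $\mathbb R\nabla w(x)$, $x\in Z_w$.

**Lemma 2.** *Let $w$ be regular, with $\hat w(0),\hat w(e_1),\dots,\hat w(e_d)\neq0$, and let $\varepsilon>0$. For all large $K$ and every nonzero tuple $(p_j)\in\bigoplus_j U_j$, the vector $\mathscr F_K\sum_jp_jY_j$ has at least $(\theta(w)-\varepsilon)N$ nonzero entries.*

**Proof:** Suppose there are counterexamples along a sequence $K\to\infty$. Write them as $g_K=\sum_jK^jp_{j,K}Y_j$. After normalizing and passing to a subsequence, $(p_{j,K})\to(p_j)\ne0$.

Place mass $1/N$ at $k/K$ for each vanishing entry. Along a further subsequence, these measures converge weakly to a measure with density $\zeta\le1$ relative to the uniform distribution on the cube. Its mass is at least $1-\theta(w)+\varepsilon$. We reach a contradiction by showing that $\zeta=0$ almost everywhere on the union of the normal lines.

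*Asymptotics.* The map $(x,t)\mapsto t\nabla w(x)$ from $Z_w\times(\mathbb R\setminus\{0\})$ to $\mathbb R^d\setminus\{0\}$ is proper. By Sard's theorem, almost every $\xi_0$ in its image is a regular value. Near such a point, the preimages form smooth branches $(x_a(\xi),t_a(\xi))$, $1\le a\le n$, with distinct $x_a$. These are the stationary points of $\xi\cdot x$ on $Z_w$, and they are nondegenerate.

For $k=K\xi$ and $j\ge1$, integration by parts gives
$$2\pi iK|\xi|^2\,\widehat{pY_j}(k)=\big(p\,(\xi\cdot\nabla w)Y_{j-1}\big)^{\wedge}(k)+\big((\xi\cdot\nabla p)Y_j\big)^{\wedge}(k).$$
Iterating expresses $\hat g_K(k)$ through oscillatory integrals over $Z_w$, up to $O(K^{-d})$. At $x_a$ we have $\xi\cdot\nabla w/|\xi|^2=1/t_a$. Stationary phase (Stein, 1993, Chapter VIII) therefore gives, uniformly for $\xi$ near $\xi_0$,
$$K^{\frac{d-1}2}\hat g_K(k)=\sum_{a=1}^nc_a(\xi)e^{-2\pi ik\cdot x_a(\xi)}+o(1),\qquad c_a=\beta_a\sum_j\frac{p_j(x_a)}{(2\pi it_a)^j}. \tag{4}$$
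Here the curvature factors $\beta_a(\xi)$ are continuous and nonzero. The last sum vanishes only on a null set of $(x,t)$, so all $c_a(\xi_0)$ are nonzero for almost every $\xi_0$.

*Irrational phases.* Suppose $x_a-x_b$, with $a\ne b$, equals a fixed $y\in\mathbb T\setminus\{0\}$ on a set of $\xi$ of positive measure. By Lemma 1, $w(\cdot+y)$ is then a multiple of $w$. Comparing coefficients at $0,e_1,\dots,e_d$ gives $y=0$, a contradiction.

Thus, for almost every $\xi_0$, no difference $x_a-x_b$ is a rational point. Finitely many subgroups of rank less than $d$ cannot cover $\mathbb Z^d$. We can therefore choose $\ell\in\mathbb Z^d$ with every $\ell\cdot(x_a-x_b)$ irrational at $\xi_0$. Set $z_a=e^{-2\pi i\ell\cdot x_a(\xi_0)}$.

*Counting zeros.* Fix $\varepsilon'>0$. By Szemerédi's theorem (1975), there is an $L$ such that every subset of $\{0,\dots,L-1\}$ of size at least $\varepsilon'L$ contains an $n$-term arithmetic progression.

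The gradient of $\xi\cdot x_a(\xi)$ is $x_a(\xi)$. So (4) gives, for $0\le h<L$,
$$K^{\frac{d-1}2}\hat g_K(k+h\ell)=\sum_ac_a'z_a^h+o(1),\qquad |c_a'|=|c_a(\xi_0)|,$$
as $K\to\infty$ and $k/K\to\xi_0$, where $c_a'$ does not depend on $h$. On an $n$-term progression of step $s$, the main terms form a Vandermonde system with distinct nodes $z_a^s$. There are finitely many such progressions, so these systems are uniformly invertible.

Hence fewer than $\varepsilon'L$ of the $L$ coefficients vanish. Averaging over $k$ gives $\zeta\le\varepsilon'$ almost everywhere near $\xi_0$. Since $\varepsilon'$ was arbitrary, the claim follows. ∎

**Lemma 3.** *Let $L\ge B$, and let $\mathcal C_1,\dots,\mathcal C_W$ be connected components of the regular set, with repetitions allowed. Suppose each contains a neuron for which $\mathscr F_L\sum_jp_jY_j$ has at least $WD'$ nonzero entries whenever $(p_j)\ne0$. Then, for almost every $(w_j)\in\prod_j\mathcal C_j$,*
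$$\mathscr F_L(p+g_1+\dots+g_W)=0,\quad p\in P,\ g_j\in V_{w_j}\quad\Longrightarrow\quad p=g_1=\dots=g_W=0. \tag{5}$$

**Proof:** Consider the linear map from $p$ and the $W$ tuples of polynomials to the left side of (5). In local analytic bases of the spaces $U_j$, its minors are analytic in the neurons. Since $\prod_j\mathcal C_j$ is connected, it suffices to find one point where this map is injective. We use translates of the given neurons, which stay in their components, and choose them one at a time.

Let $T$ be the span of $\mathscr F_LP$ and the spaces already chosen, so $\dim T<WD'$. Let $V=\mathscr F_LV_w$ for the next neuron. Translations act on $V$ by the matrices $\operatorname{diag}(z^k)$ with $|z_1|=\dots=|z_d|=1$.

Suppose every translate of $V$ meets $T$ nontrivially. This is the vanishing of certain Laurent polynomials in $z$, so it persists for all $z\in(\mathbb C\setminus\{0\})^d$. In particular, $V$ meets $\operatorname{diag}(e^{t\omega\cdot k})T$ nontrivially for all real $t$, where we fix $\omega\in\mathbb R^d$ with rationally independent entries.

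Take an echelon basis of $T$ for the ordering of frequencies by $\omega\cdot k$. As $t\to\infty$, the rescaled space converges to the coordinate subspace on the leading frequencies. By compactness, $V$ contains a unit vector with at most $\dim T$ nonzero entries. This contradicts the hypothesis. ∎

**Theorem 1.** *For almost every width-$W$ teacher with active neurons, every network of width at most $W$ with the same data computes $f^*$, provided that*
$$N\ge C(d,B)\,W.$$
*For teachers whose neurons all have a closed edge, it suffices that*
$$N\ge(1+\varepsilon)(6B+1)^d\,W\qquad\text{and}\qquad K\ge K_0(d,B,\varepsilon),$$
*for any $\varepsilon>0$. In particular, these teachers are recovered at width $m=W$.*

**Proof:** *Full rank.* The regular set is semialgebraic, so it has finitely many components. Elements of $P$ realize arbitrary derivatives up to order two at a point. We can therefore perturb any regular neuron so that its edge has nonzero Gaussian curvature somewhere, which gives $\theta>0$. Choose such a representative in each component, also satisfying the hypothesis of Lemma 2.

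Having a closed edge is constant on components. It implies $\theta=1$, because every linear function attains a maximum on a compact hypersurface. Under either hypothesis of the theorem, Lemmas 2 and 3 thus give (5) with $L=K-B$ for almost every teacher. At such a teacher, (2) is injective, so $\Psi_s$ is locally an embedding onto a manifold of dimension $WD$.

*Competitors share the tangent space.* Delete the zero neurons of a competing network, and consider the finitely many resulting maps $\Psi_{s'}$. By the area formula, points where the derivative has rank less than $WD$ have an image of zero $WD$-dimensional Hausdorff measure. The other points are covered by countably many open sets on which $\Psi_{s'}$ is an embedding.

Two $C^1$ submanifolds of equal dimension have the same tangent space at each density point of their intersection. So, for almost every teacher, every competitor with the same data has an injective disparity matrix with the same range as the teacher's.

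*Competitors share the neurons.* Let $v$ be a neuron of such a competitor. Varying its constant coefficient shows that
$$\mathscr F_KI_v=\mathscr F_K\sum_ju_jI_{w_j}$$
for some $u_j\in P$, not all zero. Now apply the operator $v\,\partial_1$. It moves frequencies by at most $B$, and $v\,\partial_1I_v=\partial_1\sigma_v-(\partial_1v)I_v=0$. Hence
$$\mathscr F_{K-B}\sum_j\Big(v\,u_j(\partial_1w_j)\,\delta_{w_j}+v\,(\partial_1u_j)\,I_{w_j}\Big)=0.$$
The $j$-th summand lies in $V_{w_j}$, so it vanishes by (5). Its singular and absolutely continuous parts vanish separately.

Choose $j$ with $u_j\ne0$. The absolutely continuous part gives $\partial_1u_j=0$. Regularity gives $\partial_1w_j\ne0$, so $u_j\notin\mathbb Rw_j$. Also $\partial_1w_j\notin\mathbb Rw_j$, because it is orthogonal to $w_j$. By Lemma 1, both polynomials are nonzero almost everywhere on $Z_{w_j}$. The singular part then forces $v=0$ there, so $v\in\mathbb Rw_j$.

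Since $\sigma_{-w}=\sigma_w-w$, the competitor differs from $f^*$ by a function $p+\sum_jc_j\sigma_{w_j}$ with $p\in P$. By (5), this difference is zero. ∎

### 3.2 Learning in Canonical Space

A wider student can fit the data in many ways, and weight decay must choose among them. At unrestricted width, the least cost is a convex function of the canonical coordinates. We will certify its minimizer with a linear functional, after first reweighting those coordinates.

Fix a nonzero real radial Schwartz function $\psi$ with $\hat\psi$ supported in $\frac12\le|\xi|\le1$. Put $\psi_K(x)=K^d\psi(Kx)$ and
$$\Phi(v)=K^{3/2}\,\psi_K*\sigma_v\in P_K .$$
This is a linear function of $\mathscr F_K\sigma_v$. For large $K$, convolution with $\psi_K$ annihilates $P$, so $\Phi(tv)=|t|\Phi(v)$ for all real $t$.

Fix a compact set $\mathcal S$ of regular unit neurons. Choose $r_0\le\frac14$ such that all neurons within distance $2r_0$ of $\mathcal S$ are regular. From now on $K$ is large, and constants may depend on $d,B,\psi,\mathcal S$. A *probe at $v$* is a function of one of two kinds:

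- $\Phi(v)$, with $\frac12\le\|v\|\le2$;
- $K^{-j}\partial_{u_1}\cdots\partial_{u_j}\Phi(v)$, with $j\in\{1,2\}$, $\|u_i\|\le1$ and $\operatorname{dist}(v,\mathcal S)\le r_0$.

For $w\in\mathcal S$, let $\rho(v,w)=\operatorname{dist}(v,\mathbb Rw)$, and define
$$A_w:\mathbb R\times w^\perp\to P_K,\qquad A_w(t,u)=t\,\Phi(w)+K^{-1}\partial_u\Phi(w).$$
This is the block of the disparity matrix belonging to $w$, reweighted and rescaled.

**Lemma 4.** *There is an $\alpha>0$ such that every probe $g$ at $v$ and every $w\in\mathcal S$ satisfy*
$$\|g\|\le C,\qquad\|A_w^*g\|\le C\,(1+K\rho(v,w))^{-\alpha}.$$
*The first bound also holds for scaled derivatives of order $j\le3$ within distance $2r_0$ of $\mathcal S$.*

**Proof:** We first show that, in all these cases,
$$|g(x)|\le CK^{1/2}(1+K|v(x)|)^{-3}. \tag{6}$$
For $g=\Phi(v)$, subtract $v$ or $0$ from $\sigma_v$, according to the sign of $v(x)$. This does not change the convolution. The remainder at $x-y/K$ is $O(|y|/K)$, and it vanishes unless $|y|\ge cK|v(x)|$. Integrating against $\psi(y)$ gives (6). For $j=1$, apply the same argument to $uI_v$, whose remainder is $O(1)$.

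The second derivative of $\sigma_v$ in $v$ is $u_1u_2\delta_v$. Its convolution with $\psi_K$ is an integral over a smooth hypersurface, of size $O(K(1+K\operatorname{dist}(x,Z_v))^{-3})$. A third derivative differentiates $\psi_K$ at most once and costs another factor $K$. Since $\operatorname{dist}(x,Z_v)\ge c|v(x)|$, we obtain (6).

Near $\mathcal S$, the set $\{|v|\le t\}$ has volume $O(t)$, so (6) gives $\|g\|\le C$. For arbitrary $v$, write $\psi$ as the Laplacian of a Schwartz function. Then (3) gives $\|\Phi(v)\|_1\le CK^{-1/2}$, and so $\|\Phi(v)\|^2\le\|\Phi(v)\|_1\|\Phi(v)\|_\infty\le C$.

For the second bound, use normal coordinates $x=y+t\mathbf n(y)$ in a fixed tube around $Z_w$. There $|w(x)|\ge c|t|$ and
$$1+K|v(y)|\le C(1+K|v(x)|)(1+K|t|).$$
Apply (6) to $g$ and to the columns of $A_w$, and integrate in $t$:
$$\|A_w^*g\|\le C\int_{Z_w}\frac{dS}{1+K|v|}+CK^{-2}. \tag{7}$$

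On $Z_w$ we have $v=\rho u$, where $\rho=\rho(v,w)$ and $u\perp w$ is a unit vector. We claim that, for some $\beta\in(0,1]$,
$$\operatorname{area}\{y\in Z_w:|u(y)|\le t\}\le Ct^\beta$$
uniformly in $w$ and $u$. By Lemma 1, $u|_{Z_w}$ vanishes to finite order at each $y$. So in graph coordinates, $u$ or one of its higher directional derivatives is bounded away from zero near the triple $(w,u,y)$. Now use the standard fact that $|f^{(k)}|\ge1$ on an interval implies $|\{|f|\le t\}|\le C_kt^{1/k}$ (Carbery et al., 1999). The triples form a compact set, so a finite cover proves the claim.

Splitting the integral in (7) at $|u|=(1+K\rho)^{-1/2}$ gives the lemma with $\alpha=\beta/2$. ∎

**Lemma 5.** *Let $\mu$ be a distribution on $\mathcal S$ with bounded density relative to the uniform distribution on the unit sphere of $P$. Then $\mathbb E_{w\sim\mu}A_wA_w^*\preceq C_\mu K^{-d}\,\mathrm{Id}$.*

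**Proof:** Let $g\in P_K$ and $g'=\psi_K*g$. With $u$ ranging over an orthonormal basis of $P$,
$$\|A_w^*g\|^2\le K^3\langle\sigma_w,g'\rangle^2+K\sum_u\langle I_w,ug'\rangle^2. \tag{8}$$
It suffices to average the right side over uniform $w$. In that case $I_w$ and $\sigma_w$ are stationary random fields.

Let $\vartheta(x)=\arccos\big(D^{-1}\sum_{|k|_\infty\le B}\cos2\pi k\cdot x\big)$. The arc-cosine formulas (Cho and Saul, 2009) give
$$\mathbb E\,I_w(x)I_w(0)=\frac12-\frac{\vartheta}{2\pi},\qquad\mathbb E\,\sigma_w(x)\sigma_w(0)=\frac{\cos\vartheta}2+\frac{\sin\vartheta-\vartheta\cos\vartheta}{2\pi}.$$
The function $\vartheta$ is smooth away from $0$, and $\vartheta^2$ is smooth with a nondegenerate minimum at $0$. Apart from a trigonometric polynomial, each kernel therefore has $j$-th derivatives $O(|x|^{s-j})$, with $s=1$ and $s=3$ respectively.

A smooth dyadic piece at distance $t$ from the origin contributes $O(t^{d+s}\min\{1,(t|k|)^{-d-s-1}\})$ to the $k$-th coefficient. Summing over dyadic $t$, the two spectra are $O(|k|^{-d-1})$ and $O(|k|^{-d-3})$.

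Both $g'$ and $ug'$ have norm $O(\|g\|)$ and contain only frequencies $|k|\ge K/4$. So (8) has mean $O(K^{-d}\|g\|^2)$. ∎

Let $e=(1,0)\in\mathbb R\times w^\perp$. The next lemma provides a certificate for a single neuron.

**Lemma 6.** *There are $c,r>0$ and $\kappa\in(0,\frac14)$ such that, for large $K$ and all $w\in\mathcal S$, we have $A_w^*A_w\succeq c\,\mathrm{Id}$, and $q_w=A_w(A_w^*A_w)^{-1}e$ satisfies the following.*

1. *On the ball $\{u\perp w,\ \|u\|\le r\}$, the function $u\mapsto\langle q_w,\Phi(w+u/K)\rangle$ is at least $\frac12$ and has Hessian $\preceq-2\kappa\,\mathrm{Id}$.*
2. *If a unit vector $v$ is not proportional to any such $w+u/K$, then $|\langle q_w,\Phi(v)\rangle|\le1-2\kappa$.*

**Proof:** Put $h(t)=\int\psi(y)\max(t-y_1,0)\,dy$. All moments of $\psi$ vanish, so $h$ is a Schwartz function. It is nonzero because $\widehat{h''}(\xi)=\hat\psi(\xi e_1)$. Its autocorrelation $\varphi(t)=\int h(s)h(s+t)\,ds$ is even, has $\varphi''(0)<0$, and satisfies $|\varphi(t)|<\varphi(0)$ for $t\ne0$.

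Linearizing $v$ inside the convolution gives, near a regular edge,
$$K^{-1/2}\Phi(v)(x)=|\nabla v(x)|\,h\big(Kv(x)/|\nabla v(x)|\big)+O(1/K).$$
Use the coarea formula in the variable $t=Kw(x)$, with dominated convergence justified by (6). This gives
$$\langle\Phi(w+u/K),\Phi(w+u'/K)\rangle\to G_w(u-u'),\qquad G_w(u)=\int_{Z_w}|\nabla w|^2\,\varphi\Big(\frac u{|\nabla w|}\Big)dS.$$
The same calculation applies along convergent sequences of $(w,u,u')$. So the convergence is uniform for $w\in\mathcal S$ and bounded $u,u'$. Third derivatives in $(u,u')$ are bounded by Lemma 4, so derivatives up to order two converge as well.

By Lemma 1, a nonzero $u\perp w$ does not vanish identically on $Z_w$. Therefore
$$|G_w(u)|<G_w(0),\qquad\nabla^2G_w(0)[u,u]=\varphi''(0)\int_{Z_w}u^2\,dS<0.$$
It follows that $A_w^*A_w\to\operatorname{diag}(G_w(0),-\nabla^2G_w(0))$, which is uniformly positive definite. Hence $\|q_w-\Phi(w)/G_w(0)\|\to0$. Consequently $\langle q_w,\Phi(w+u/K)\rangle\to G_w(u)/G_w(0)$ in $C^2$ on bounded sets, which gives (1) for small $r$ and $\kappa$.

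By Lemma 4, there is an $R$ such that $|\langle q_w,\Phi(v)\rangle|\le\frac12$ whenever $K\rho(v,w)\ge R$. The remaining unit vectors in (2) are $\pm(w+u/K)/\|w+u/K\|$ with $u\perp w$ and $r<\|u\|\le2R$. On this range, $|G_w(u)|/G_w(0)$ is bounded away from $1$ by compactness. Since $\|w+u/K\|\ge1$, decreasing $\kappa$ gives (2). ∎

### 3.3 Returning to Literal Space at Any Width

Take $w_1,\dots,w_n\in\mathcal S$ and signs $s_1,\dots,s_n$. Write $A_j=A_{w_j}$ and $A=[A_1\cdots A_n]$. Split $\Gamma=A^*A=\Lambda+E$ into its block diagonal and off-diagonal parts. When $\Gamma$ is invertible, set
$$\mathbf s=(s_1e,\dots,s_ne),\qquad q=A\Gamma^{-1}\mathbf s .$$
Let $\tau=K^{-3/4}$. A probe at $v$ is *$i$-admissible* if $\rho(v,w_j)\ge\tau/4$ for all $j\ne i$.

**Lemma 7.** *Suppose that $\rho(w_i,w_j)\ge\tau$ for $i\ne j$, that $\Gamma$ is invertible, and that*
$$|\langle q-s_iq_{w_i},g\rangle|\le\kappa\quad\text{for all }i\text{ and all }i\text{-admissible }g. \tag{9}$$
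*Then every teacher $\sum_ja_j\sigma_{w_j}$ with all $a_js_j\ge0$ is recovered at every width $m\ge\#\{j:a_j\ne0\}$.*

**Proof:** Put $Q(v)=\langle q,\Phi(v)\rangle$. Since $A^*q=\mathbf s$, the function $u\mapsto s_iQ(w_i+u/K)$ on $w_i^\perp$ has value $1$ and gradient $0$ at the origin. The probes at these points are $i$-admissible for $\|u\|\le r$. By Lemma 6 and (9), the function is positive and strictly concave on that ball. So it lies in $(0,1)$ for $0<\|u\|\le r$.

On unit vectors, $\rho$ is the sine metric on lines. Hence, for each unit $v$, the probe $\Phi(v)$ is $i$-admissible for some $i$. If $v$ is not covered by the previous paragraph, Lemma 6 and (9) give $|Q(v)|\le1-\kappa$. Thus $|Q(v)|\le\|v\|$ everywhere, with equality only on the lines $\mathbb Rw_j$.

Any feasible student satisfies $\sum_lb_l\Phi(v_l)=\sum_ja_j\Phi(w_j)$. Pairing with $q$ gives
$$\sum_j|a_j|=\sum_lb_lQ(v_l)\le\sum_l|b_l|\|v_l\|.$$
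The rescaled teacher has cost $\sum_j|a_j|$, so it is a minimizer. In any minimizer, every contributing neuron must then lie on one of the lines $\mathbb Rw_j$.

Such a student computes $p+\sum_jc_j\sigma_{w_j}$ with $p\in P$. Injectivity of $A$ gives $c_j=a_j$. The constraint then gives $\mathscr F_Kp=0$, so $p=0$. ∎

To check (9), write $A^*g=y+y'$, where $y$ keeps only the $i$-th block. Since $\Gamma\Lambda^{-1}y=y+E\Lambda^{-1}y$,
$$\langle q-s_iq_{w_i},g\rangle=\langle\mathbf s,z\rangle,\qquad z=\Gamma^{-1}(y'-E\Lambda^{-1}y). \tag{10}$$

**Corollary 1.** *Every teacher with regular, pairwise non-proportional neurons is recovered at all widths $m\ge W$ once $K$ is large enough.*

**Proof:** Let $\mathcal S$ consist of its normalized neurons. By Lemma 4, $E$ and $y'$ tend to zero, uniformly over admissible probes. Hence $\Gamma$ is invertible for large $K$, and $z\to0$ in (10). ∎

**Theorem 2.** *Let $\mu$ have bounded density on the unit sphere of $P$, and let its support consist of regular neurons. There are $c,K_0>0$, depending only on $d,B,\mu$, with the following property. Suppose*
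$$K\ge K_0,\qquad W\le c\,K^d/\log K.$$
*Fix any $W$ signs, and draw $w_1,\dots,w_W$ independently from $\mu$. With probability at least $1-K^{-d}$, every teacher $\sum_ja_j\sigma_{w_j}$ whose output weights have these signs is recovered at every width $m\ge W$. In particular, $N=O(W\log W)$ coefficients suffice for $W\ge2$.*

**Proof:** We use the matrix Chernoff bound (Tropp, 2012). If $X_i$ are independent positive semidefinite $M\times M$ matrices with $\|X_i\|\le R$, then
$$\Pr\Big(\Big\|\sum_i X_i\Big\|\ge t\Big)\le M\,2^{-t/R}\qquad\text{for }t\ge6\Big\|\sum_i\mathbb EX_i\Big\|. \tag{11}$$

Let $\mathcal S=\operatorname{supp}\mu$, $\nu=\varepsilon/\log K$ and $n=\lfloor\nu K^d\rfloor$. Here $\varepsilon$ is a small constant, and the constants $C$ below do not depend on it. Call an event *negligible* if its probability is $o(K^{-d})$. We first draw $n$ neurons together with independent uniform signs.

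*Step 1: separation.* Since $D-1\ge3^d-1\ge4d$, some pair has $\rho(w_i,w_j)<\tau$ with probability at most $Cn^2\tau^{D-1}\le C\nu^2K^{-d}$. This is negligible.

*Step 2: interference.* Probes depend on a fixed number of bounded parameters. By the definition of $\Phi$ and Lemma 4, they are locally Lipschitz in these parameters with constant $CK^{3/2}$. So any family of pairs $(v,g)$ has a $K^{-2d}$-net of size at most $K^C$.

For a fixed pair, consider the independent variables $\|A_j^*g\|^2\,\mathbf 1\{\rho(v,w_j)\ge\tau/8\}$. Each is at most $CK^{-\alpha/2}$ by Lemma 4. Their means sum to at most $C\nu$ by Lemma 5. By (11), their sum is $O(\nu)$ except with probability $\exp(-c\nu K^{\alpha/2})$.

Take a union bound over the net. Passing from the net to all probes changes $A^*g$ by at most $C\sqrt nK^{-2d}=o(\sqrt\nu)$. Outside a negligible event, therefore,
$$\sum_{j:\,\rho(v,w_j)\ge\tau/4}\|A_j^*g\|^2\le C\nu\quad\text{for every probe }g\text{ at }v. \tag{12}$$
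Let $\mathcal G$ be the event that separation and (12) both hold. The columns of $A_i$ are probes at $w_i$, so on $\mathcal G$,
$$\sum_{j\ne i}\|A_j^*A_i\|^2\le C_1\nu\quad\text{for all }i. \tag{13}$$

*Step 3: the disparity matrix is well conditioned.* Fix $J\subset\{1,\dots,n\}$, and let $A_J$ collect the corresponding blocks. By Lemma 5 and (11), $\|A_J\|^2\le C\log K$ except with probability $K^{-4d}$.

Condition on neurons in $J$ satisfying this bound. For $i\notin J$, set
$$X_i=A_J^*A_iA_i^*A_J\ \mathbf 1\{\|A_J^*A_i\|^2\le C_1\nu\}.$$
These matrices are independent, have norm at most $C_1\nu$, and satisfy $\|\sum_i\mathbb EX_i\|\le C\nu\log K=C\varepsilon$. On $\mathcal G$, all the indicators equal one. So (11) gives
$$\Pr\big(\mathcal G\text{ and }\|A_J^*A_{J^c}\|>C_2\sqrt\varepsilon\big)\le2K^{-4d}.$$

The matrix $E$ is four times the average over all $J$ of $A_J^*A_{J^c}$, padded with zeros. Each of these has norm at most $Cn$. By convexity,
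$$\mathbb E\big[\mathbf 1_{\mathcal G}\,(\|E\|-4C_2\sqrt\varepsilon)_+\big]\le CK^{-3d}.$$
By Markov's inequality, $\|E\|\le5C_2\sqrt\varepsilon$ outside a negligible event. For small $\varepsilon$, Lemma 6 then gives $\|\Gamma^{-1}\|\le C$.

*Step 4: random signs.* Fix neurons for which all the preceding bounds hold. By (12) and (13), the vector $z$ in (10) satisfies $\|z\|^2\le C\nu$ for each $i$-admissible probe. It does not depend on the signs. Hoeffding's inequality gives
$$\Pr\big(|\langle\mathbf s,z\rangle|>\kappa/2\big)\le2K^{-\kappa^2/(C\varepsilon)}.$$
For small $\varepsilon$, the union of these events over all $i$ and over nets of $i$-admissible probes is negligible. Since $\|q\|\le C\sqrt n$, passing to all probes adds only $o(1)$. Thus (9) holds, and Lemma 7 applies.

*Step 5: prescribed signs.* Suppose $W\le n/3$. Outside a negligible event, each sign occurs at least $W$ times. Looking only at the signs, select $W$ distinct indices that match the prescribed pattern. The selected neurons are independent with law $\mu$. Apply Lemma 7 with $a_j=0$ at all other indices. This proves the theorem with $c=\varepsilon/4$. ∎

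### 3.4 When Does Recovery Fail?

#### 3.4.1 Too few coefficients

**Theorem 3.** *Suppose $N<W(D-1)$, and fix nonzero output weights. For almost every choice of active unit neurons, the teacher is not recovered at any width $m\ge W$.*

**Proof:** The data map is analytic on the $W(D-1)$-dimensional manifold of tuples of regular, pairwise non-proportional unit neurons. Its rank is locally constant almost everywhere and is at most $N$. So almost every teacher lies on a fibre of positive dimension.

A different nearby point of this fibre has the same data, and it has cost $\sum_j|a_j|$ after rescaling. By Lemma 1(3), it computes a different function. The same lemma shows that every network computing $f^*$ costs at least $\sum_j|a_j|$. So some minimizer differs from $f^*$. ∎

Since $(6B+1)^d\le3^d(D-1)$, the explicit bound in Theorem 1 is optimal within a factor $(1+\varepsilon)3^d$.

#### 3.4.2 Coordinated neurons

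**Theorem 4.** *No method recovers all width-$W$ teachers unless $N\ge(2BW+1)^d$, even if all output weights equal one.*

**Proof:** The function $\sum_{j=1}^W\max\{\cos(2\pi Bx_1-2\pi j/W),0\}$ depends only on $x_1$ and has period $1/(BW)$. If $K<BW$, the data record only its mean, which all its translates share. It is not constant, because its derivative has positive jumps. ∎

#### 3.4.3 Nearly duplicated neurons

The width-one theorem of Najaf and Ongie replaces $\|v\|$ in (1) by $\eta(v)=\|\mathscr F_K\sigma_v\|_2$. Corollary 1 is false for that penalty.

**Theorem 5.** *Let $d\in\{2,3\}$. There is a nonempty open set of width-two teachers that the penalty $\eta$ does not recover for any $K$ and any $m\ge N+1$.*

**Proof:** Note that $\int\sigma_v\le\eta(v)\le\|\sigma_v\|$. Take non-proportional $w_1,w_2$ near a fixed regular neuron, and take $(a_1,a_2)$ near $(1,-1)$. Shrinking these neighbourhoods gives $\|f^*\|_1\le\varepsilon$ for any prescribed $\varepsilon\in(0,1)$. By Lemma 1(3), every network computing $f^*$ costs at least some $c>0$ that is independent of $\varepsilon$ and $K$. We construct a cheaper fit.

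For $\lambda=1,2,4,\dots$, let $\beta_\lambda$ be the positive part of $(5\lambda)^{-2}-\sum_i(1-\cos2\pi x_i)$, normalized to have integral one. Each translate of $\beta_\lambda$ is the output of a neuron and has norm $O(\lambda^{d/2})$. In the period centred at the origin, $\beta_\lambda$ is even and supported in $|x|\le1/(14\lambda)$. Its Euclidean Fourier transform is therefore at least $\frac12$ on $|\xi|\le2\lambda$.

Take a smooth dyadic partition $1=\sum_\lambda\chi_\lambda$ by radial functions. Here $\chi_\lambda$ is supported in $|\xi|\le2\lambda$, and also in $|\xi|\ge\lambda/2$ when $\lambda>1$. Define $g_\lambda$ by $\hat g_\lambda=(\chi_\lambda/\hat\beta_\lambda)\widehat{f^*}$.

After rescaling by $\lambda$, these multipliers have uniformly bounded supports and derivatives, so their kernels are bounded in $L^1$. For $\lambda>1$, the same holds after dividing the rescaled multiplier by $|\xi|^2$. Together with (3), this gives
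$$\|g_\lambda\|_1\le C\min(\varepsilon,\lambda^{-2}).$$

The data of $f^*$ equal those of a finite sum $\sum_\lambda\beta_\lambda*g_\lambda$. This is a signed mixture of neurons, with total cost at most
$$C\sum_\lambda\lambda^{d/2}\min(\varepsilon,\lambda^{-2})\le C\varepsilon^{1-d/4}.$$
By Carathéodory's theorem in $\mathbb R^N$, a network with $N+1$ neurons has the same data and no greater cost. For small $\varepsilon$, this cost is less than $c$. ∎

## 4 Final Remarks

For generic shallow ReLU networks with Fourier features and active neurons, a truncated Fourier space is an exact canonical space once its dimension is a constant multiple of the width. For random teachers, ordinary weight decay extends exact recovery to students of any width with one extra logarithm. We have not shown that this logarithm is necessary, and we have not quantified how the constants in Theorem 2 depend on $B$ and $\mu$. All results concern noiseless data and global minimizers. Convergence of gradient descent to these minimizers, and the corresponding sampling problem for deeper networks, are not addressed here.
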